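# Learning Without a Server Under Packet Loss: The $k(k+1)/2$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer-to-peer learning needs neither a reliable server nor a consensus protocol to replace one. The hope is that the nodes will still agree on a good model when packets are lost and their data are non-i.i.d. For scalar models this is known, where "good" means optimal for a weighting of the local losses that neglects few nodes.

We determine when this is possible for convex losses in high dimension. Suppose that each of $n>2k$ nodes may miss $k\ge2$ packets per round. We prove that a deterministic algorithm with dimension-free complexity exists if and only if it may neglect $k(k+1)/2$ nodes and there are more nodes than that. Otherwise the number of subgradient evaluations must be exponential in the dimension. In particular, when a constant fraction of the packets in a large network may be lost, no efficient deterministic algorithm can guarantee agreement even on a Pareto optimal model. We also show that random-walk distributed dual averaging has, up to a constant factor, the smallest error floor among efficient deterministic algorithms that neglect $O(k)$ nodes.

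## 1 Introduction

Sensors, personal devices and remote data centers hold data from different distributions and communicate over unreliable links. Mu, Kadav, Kruus, Goldfarb and Min [18] designed random-walk distributed dual averaging (RWDDA) for this setting. Their nodes push updates without acknowledgment and average whatever arrives, which avoids both a parameter server and the use of Paxos to replicate it. Their experiments drop packets in a way that is correlated with the labels. Their theorem, however, concerns a fixed graph without failures.

The question behind their design is what serverless learning can guarantee when the losses are arbitrary. The exact average loss cannot be minimized, because some nodes may never be heard. It is natural to expect that failures merely reweight the nodes, and that the system agrees on a minimizer of the reweighted loss. At the very least, no other model should be better for every node.

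We show that this expectation is false in high dimension, and we find the exact point at which it fails. With $k$ lost packets per receiver, an adversary can make an efficient deterministic algorithm neglect $k+(k-1)+\dots+1$ nodes. If these are all the nodes, then either the outputs disagree or another model beats them on everybody's data. This holds even with unique identifiers, unbounded packets and local optimization steps. A matching algorithm shows that the adversary cannot force a single additional node to be neglected.

## 2 Background

### 2.1 Problem Statement

All nodes know a compact convex set $\mathcal X\subset\mathbb R^d$ of diameter at most $R$. Node $i\in[n]$ has an oracle for a convex function $f_i$ whose subgradients on $\mathcal X$ have norm at most $L$. A query at a point of $\mathcal X$ returns the value and a subgradient.

In each of $T$ rounds, every node makes up to $Q$ adaptive queries to its own oracle and then sends arbitrary packets to all other nodes. **Each receiver loses at most $k$ packets per round**, chosen by an adversary. Senders are not notified of losses. After round $T$, node $i$ makes up to $Q$ further queries and outputs $\hat x_i\in\mathcal X$. This is a Heard-Of model [6], and it covers asynchronous algorithms that wait for $n-k$ messages per round. We write $\rho=k/n$. All algorithms are deterministic.

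For a probability vector $\alpha$, let $f_\alpha=\sum_i\alpha_if_i$. For $0\le s\le n-1$, let $\mathcal W_s$ be the set of probability vectors with $\alpha_i\ge1/n$ for all but at most $s$ nodes, and define

$$\operatorname{gap}_s(x)=\min_{\alpha\in\mathcal W_s}\Big(f_\alpha(x)-\min_{\mathcal X}f_\alpha\Big).$$

Thus $\operatorname{gap}_0$ is the usual error for the average loss. The set $\mathcal W_{n-1}$ contains all probability vectors, so $\operatorname{gap}_{n-1}$ measures only weak Pareto optimality.

We call $(n,k,s)$ **solvable** if for every $\varepsilon>0$ there are $T$ and $Q$, independent of $d$ and $\mathcal X$, for which some algorithm always achieves

$$\|\hat x_i-\hat x_p\|\le\varepsilon R,\qquad \operatorname{gap}_s(\hat x_i)\le\varepsilon LR\qquad\text{for all }i,p\in[n].\tag{2.1}$$

### 2.2 Related Work

Convergence to the exact optimum is well understood when every node is heard regularly. This includes dual averaging [9] and optimal methods for fixed [23] and time-varying networks [14]. Liang, Song and Yuan [16] obtain exact convergence with time-varying row-stochastic weights, assuming connectivity over bounded windows. A fixed row-stochastic matrix leads to a Pareto optimal point [8].

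The closest work is by Su and Vaidya [24], from whom we take the requirement of agreeing on a reweighted optimum. They solve the asynchronous problem with $k$ crashes for scalar variables, giving weight at least $1/n$ to all but at most $2k$ nodes. Their proof uses the convexity of the set of valid optima, which is special to the line. For vector variables, existing guarantees under adversarial unavailability or asynchrony leave an error that depends on the heterogeneity of the data [10, 17, 25]. The lower bound in [25] concerns the original objective and does not exclude convergence to a reweighted optimum.

Exact consensus is impossible under such failures [11, 22]. Tseng and Vaidya [26] deduce an impossibility for minimizing a common cost that need not be convex. Our problem is convex and can be solved with enough queries (Section 6), so its difficulty comes from the query bound.

Our lower bound combines resisting oracles [19] and chains of functions [3] with the topological method developed for set agreement [5, 7, 12, 21]. Our algorithm uses stable vectors [4] and Paxos-style locks [15] to run a form of simultaneous consensus [1].

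## 3 The threshold for resilient consensus optimization

### 3.1 Main results

**Theorem 1.** *Let $k\ge2$, $n>2k$ and $0\le s\le n-1$. Then $(n,k,s)$ is solvable if and only if*

$$s\ge k(k+1)/2.$$

*In particular, dimension-free agreement on an approximately Pareto optimal model is possible if and only if $n>k(k+1)/2$.*

The negative half has the following quantitative form. Put $\varepsilon_m=10^{-4}m^{-7/2}$.

**Theorem 2.** *Let $2\le m\le k$. Let $A_1,\dots,A_m$ be disjoint nonempty sets of nodes with $|A_j|\le k-j+1$, and let $A$ be their union. Suppose that*

$$d\ge Cm^{10}\big(m+\log(nTQ)\big),$$

*where $C$ is an absolute constant. There is a set $\mathcal X$ with the following property. For every algorithm there are functions $f_i$, with $f_i\equiv0$ for $i\notin A$, and a loss pattern such that either*

* *(a) two outputs are more than $\varepsilon_mR$ apart, or*
* *(b) some $x^\star\in\mathcal X$ satisfies $f_i(x^\star)\le f_i(\hat x_p)-\varepsilon_mLR$ for all $i\in A$ and all $p\in[n]$.*

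If $k<n\le k^2/4$, then at most $\lceil2/\rho\rceil$ groups cover all nodes. Hence, for fixed $\rho$, agreement on a Pareto optimal model to accuracy of order $\rho^{7/2}$ requires $nTQ\ge e^{\Omega(d)}$.

The adversary blacks out $A_1,\dots,A_m$ in turn. It also keeps each past switching time in doubt, at a cost of one packet per receiver per round. This leaves $k-j+1$ losses for the $j$-th group. In every execution the algorithm must give up on one of the groups that was blacked out. A fixed-point argument then produces switching times at which it gives up on all of them.

### 3.2 The algorithm

Fix $\varepsilon\le1$ and $x_0\in\mathcal X$. Set $\sigma=\varepsilon L/R$, $G=\lceil4n/\varepsilon^2\rceil$ and $J=\lceil(64/\varepsilon^3)^2\rceil$.

Each nonzero $v\in\{0,1/G,\dots,1\}^n$ defines a *thread*. With $\alpha=v/\|v\|_1$, the thread consists of $J$ steps of the projected subgradient method on

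$$F_\alpha=f_\alpha+\tfrac\sigma2\|\cdot-x_0\|^2,$$

and its result is the average iterate. A step needs one subgradient from each node in the support of $v$. A set $V$ of nodes is *finished* when all threads supported in $V$ are complete.

Every packet contains everything its sender knows, and each node counts its own packet among those it receives.

**Algorithm 1**

**for** epochs $e=1,\dots,2^nJ+1$ **do**

1. *Subgradient calculation.* Each node computes its missing subgradients at all thread iterates that it can determine. Its *note* for this epoch lists all subgradients it knows and all locks it holds.
2. *Certification ($nk+3$ rounds).* Nodes forward notes and certificates. A node certifies $V\subseteq[n]$ if, in one round, it receives $n-k$ packets whose notes from this epoch are exactly those of $V$.
3. *Locking.* For each certified $V$ that it knows, a node puts $a=n-|V|$. If the notes of $V$ contain a lock with index $a$, let $S$ be the set in the latest such lock. Otherwise, if these notes show that $V$ is finished, let $S=V$. In either case the node takes the lock $(e,a,S)$.
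4. *Decision (one round).* An undecided node decides on one pair $(a,S)$ for which more than $k$ nodes report holding the lock $(e,a,S)$, if there is such a pair.

**end for**

5. *Averaging.* Lemma 5 shows that every node has decided, and that all decisions with index $a$ have the same set $S_a$. A node that decided index $a$ sets $\lambda\in\mathbb R^{\{0,\dots,k\}}$ to the $a$-th unit vector. For $\lceil n\ln(G(k+1)^2)\rceil$ rounds, it replaces $\lambda$ by the average of the vectors it receives.
6. *Output.* The node outputs the result of the thread

$$v_i=\frac1G\Big\lfloor G\Big(1-(k+1)\sum_{a:\,\lambda_a>0,\ i\notin S_a}\lambda_a\Big)_+\Big\rfloor .\tag{3.1}$$

The costs of Algorithm 1 do not depend on $d$, but they are exponential in $n$. Its purpose is to locate the threshold.

### 3.3 Consequences for RWDDA

Let $H_i(t)$ be the set of nodes heard by $i$ in round $t$, including $i$. With a constant step size and $z_i(1)=0$, RWDDA reads

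$$x_i(t)=\mathcal P_{\mathcal X}[x_0-\gamma nz_i(t)],\qquad z_i(t+1)=\frac{\sum_{p\in H_i(t)}z_p(t)+g_i(t)}{|H_i(t)|},$$

where $g_i(t)\in\partial f_i(x_i(t))$. Node $i$ outputs the average of $x_i(1),\dots,x_i(T)$.

**Theorem 3.** *If $n\ge3k$ and $\gamma=R/(L\sqrt T)$, then under every loss pattern RWDDA satisfies*

$$\|\hat x_i-\hat x_p\|\le 6R/\sqrt T,\qquad \operatorname{gap}_0(\hat x_i)\le\big(5\rho+20/\sqrt T\big)LR .$$

The error floor $O(\rho LR)$ is optimal even if reweighting is allowed. Fix an integer $c\ge1$, and let $k\ge c(c+1)$ and $n\ge(c+1)k$. Theorem 2 with $m=c+1$ allows $|A|\ge ck+k/2$. Under alternative (b), every output then has $\operatorname{gap}_{ck}\ge\varepsilon_{c+1}\rho LR/2$.

## 4 Conclusion

Arbitrary packet loss does more to serverless learning than change the weights of the nodes. A deterministic method with dimension-free complexity must sometimes neglect $k(k+1)/2$ nodes, and it need never neglect more. At a constant loss rate in a large network, such a method cannot guarantee Pareto optimality, and simple dual averaging already has the optimal order of error for balanced weights.

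## 5 Convergence Analysis

### 5.1 The lower bound

We use two classical results.

* **Local lemma [2].** Consider finitely many events determined by independent variables. Suppose that each has probability at most $q$ and shares variables with at most $D$ events, itself included. If $eqD\le1$, then all the events can be avoided simultaneously.
* **KKM lemma [13].** Let $E_1,\dots,E_m$ be closed subsets of a simplex with $m$ vertices. Suppose that every point lies in some $E_j$ for which its $j$-th barycentric coordinate is positive. Then $\bigcap_jE_j\ne\emptyset$.

Put $\delta=1/(20m)$ and $N=3m^3$, and let

$$\mathcal X=\Big\{(u,y)\in\mathbb R^m\times\mathbb R^{d-m}:\ u\ge0,\ \sum_ju_j=1,\ \|y\|^2\le2N\Big\}.$$

By rescaling, it suffices to treat $L=3$ and $R=5m^{3/2}$. Oracles return the subgradient of least norm. We call the final local computation round $T+1$, and we count a node's output as one more query in that round.

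A query $(u,y)$ *touches* a vector $\zeta$ if $|\langle\zeta,y\rangle|>\delta$. Let $M=((T+1)Q+1)\cdot4N/\delta^2$.

**Lemma 1.** *There is a finite set $\Xi$ of at least $3m9^mnM$ unit vectors in $\mathbb R^{d-m}$ whose pairwise inner products have absolute value at most $\mu=\delta^2/(4N)$. The queries of one node in one run touch at most $M$ of them.*

*Proof.* Take independent normalized random sign vectors. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-(d-m)\mu^2/2}$. Since $\mu^{-2}=O(m^{10})$, a union bound proves existence for large enough $C$.

Suppose that one query touches $b\ge1$ vectors. Summing them with suitable signs and applying Cauchy–Schwarz gives $b^2\delta^2<2N(b+b^2\mu)$. Hence $b<4N/\delta^2$. □

**Switching times.** Put $\theta_0=-m$ and $\theta_m=T+m+1$. We construct one execution for each point of the simplex

$$\Theta=\{\theta=(\theta_1,\dots,\theta_{m-1}):\theta_0\le\theta_1\le\dots\le\theta_m\}.$$

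The barycentric coordinates of $\theta$ are proportional to $\theta_j-\theta_{j-1}$. Below, $l$ always ranges over $1,\dots,m-1$. Let $\eta_i=i/(3n+3)\in(0,\frac13)$.

* In round $r\le T$, receiver $p$ loses all packets from the group $A_j$ for which $\theta_{j-1}<r+\eta_p\le\theta_j$. We call this the *blackout*.
* Node $i\in A_j$ is *mute* in round $r\le T$ if $\theta_{j-1}\le r+\eta_i-\frac13$ and $\theta_j\ge r+\eta_i+\frac13$. The blackout then removes its packets at every receiver. Otherwise the node is *audible*. Everybody is audible in round $T+1$, and nodes outside $A$ are always audible.
* Round $r$ is *critical* for $i\in A$ if $r\in\{1,T+1\}$, or $i$ was mute in round $r-1$, or some $\theta_l$ lies in $[r+\eta_i-2,\ r+\eta_i-\frac13]$.

**Functions.** A node $i\in A_j$ has the function

$$f_i(u,y)=-u_j+\phi_i(y),$$

where the *penalty* $\phi_i$ is built up during the construction. We also maintain a set $U_i\subset\Xi$. Initially $\phi_i=0$ and $U_i=\emptyset$. Round $r$ is processed as follows.

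1. If the round is critical for $i$, a vector $\xi\in\Xi$ is assigned to $i$. Its trial penalty is $\max(\phi_i,\ell)$, where the *link* $\ell$ is

$$\ell(y)=\begin{cases}1-\langle\xi,y\rangle-3\delta&\text{if $i$ was audible in no earlier round},\\ \max_{\zeta\in\Xi\setminus U_i}\langle\zeta,y\rangle-\langle\xi,y\rangle-3\delta&\text{otherwise.}\end{cases}\tag{5.1}$$

   In other rounds the trial penalty is $\phi_i$.
2. We *replay* the program of $i$ from the beginning, with the trial penalty and the packets that $i$ received before round $r$. This defines its packets in round $r$, or its output if $r=T+1$.
3. If $i$ is audible in round $r$, the trial penalty is *kept* as the new $\phi_i$, and $U_i$ becomes the set of vectors touched in the replay. If $i$ is mute, $\phi_i$ and $U_i$ do not change.

Nodes outside $A$ run with $f_i\equiv0$. All these functions are convex and $3$-Lipschitz.

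It remains to choose the assigned vectors and some additional losses. We say that a function of $\theta$ *steps at* $B\subset\mathbb R$ if it depends only on the signs of $\theta_l-b$, over all $l$ and all $b\in B$.

**Lemma 2.** *These choices can be made so that, for every $\theta\in\Theta$:*

1. *each receiver loses at most $k$ packets per round;*
2. *at most $m^2$ distinct vectors are assigned per round;*
3. *a vector assigned to $i\in A_j$ lies outside $U_i$ at the start of the round, and outside $U_p$ at the end of the round for every $p\in A\setminus A_j$.*

*Moreover, there are pairwise disjoint finite sets $B_1,\dots,B_n$ such that the output of node $i$ steps at $B_i$.*

*Proof.* The *record* of node $i$ consists of $\phi_i$, $U_i$, the packets it has received, and the list of past rounds in which it was mute. We maintain the following invariant at the start of round $r$: the record of $i$ steps at a finite set $B_i\subset(-\infty,r)$ containing $(\eta_i+\frac13\mathbb Z)\cap[\theta_0,r)$, and the sets $B_i$ are pairwise disjoint.

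For $r=1$, take exactly these lattice points. Under the invariant, whether round $r$ is critical for $i$ also steps at $B_i$.

*Cells.* Choose $h>0$ such that $2h$ is less than the distance between any two points of $B=\bigcup_iB_i$. Choose distinct offsets $o_i\in(0,h)$ such that the grids $o_i+h\mathbb Z$ avoid $B\cup\{r\}$. Define the cell $\kappa_i(\theta)\in\mathbb Z^{m-1}$ by

$$\kappa_i(\theta)_l=\big\lfloor(\min(\theta_l,r)-o_i)/h\big\rfloor .$$

Only finitely many cells occur. For fixed $\theta$, each coordinate changes at most once, and by one, as the offset runs through $(0,h)$. So the nodes use at most $m$ cells, and these are within $\ell_\infty$-distance one of each other.

Let $\Theta_\kappa$ be the set of $\theta$ at which some node has cell $\kappa$. On $\Theta_\kappa$, each $\min(\theta_l,r)$ lies in an interval of length $2h$, which contains at most one point of $B$. Hence the records take at most $3^{m-1}$ joint values on $\Theta_\kappa$.

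*Vectors.* In a critical round, node $i\in A_j$ is assigned a vector $\xi(j,\kappa_i(\theta))$. This gives property 2.

Draw the variables $\xi(j,\kappa)$ independently. Each is uniform over the vectors of $\Xi$ that lie in no current set $U_p$ for any $\theta\in\Theta_\kappa$. This excludes at most $3^{m-1}nM\le|\Xi|/2$ vectors.

For $j\ne j'$ and $\|\kappa-\kappa'\|_\infty\le1$, consider the following bad event: for some $\theta$ and some $p\in A_{j'}$ with $\kappa_p(\theta)=\kappa'$, the round-$r$ replay of $p$ touches $\xi(j,\kappa)$. This event depends only on $\xi(j,\kappa)$ and $\xi(j',\kappa')$. Given the latter, there are at most $3^{m-1}n$ such replays, so its probability is at most $2\cdot3^{m-1}nM/|\Xi|$.

Each variable occurs in at most $2m3^{m-1}$ events, so we may take $D=4m3^{m-1}$. The local lemma avoids all bad events, and property 3 follows.

The replay of $i$ now steps at $B_i'=B_i\cup((o_i+h\mathbb Z)\cap[\theta_0,r))$, and these sets are pairwise disjoint. If $r=T+1$, this proves the last claim of the lemma.

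*Additional losses.* Let $r\le T$ and $B'=\bigcup_iB_i'$. Choose distinct $w_1,\dots,w_n>0$, all less than a third of the distance between any two points of $B'\cup\{r\}$. Besides the blackout, receiver $p$ loses the packet of $i$ whenever some $\theta_l$ is within distance $w_p$ of $B_i'$.

Each $\theta_l$ removes at most one sender in this way, and only if $\theta_l<r$. If the blackout at $p$ removes $A_j$, then $\theta_j>r$, so only the indices $l<j$ contribute. Receiver $p$ therefore loses at most $|A_j|+j-1\le k$ packets. This is property 1.

Finally, replace $B_p$ by

$$B_p'\ \cup\ \{b\pm w_p:b\in B'\}\ \cup\ \big((\eta_p+\tfrac13\mathbb Z)\cap[r,r+1)\big).$$

These sets are pairwise disjoint. Take two points of $\Theta$ with the same signs relative to the new $B_p$. At both, $p$ has the same muteness and loses the same senders. If the packet of $i$ arrives, no coordinate is within $w_p$ of $B_i'$. The two points then have the same signs relative to $B_i'$, so the packet is the same. This restores the invariant. □

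From now on, $f_i$ and $\phi_i$ denote the functions after round $T+1$. They depend on $\theta$.

**Lemma 3.** *For every $\theta$, running the algorithm with the functions $f_i$ and the constructed losses produces the constructed outputs.*

*Proof.* Consider a link kept by $i$ after its first audible round, and a query $(u,y)$ in the replay of its previous audible round. This query touches no vector outside $U_i$, and $\xi\notin U_i$. Hence $\ell(y)\le\delta+\delta-3\delta=-\delta$. The link is $2$-Lipschitz, so adding it leaves the function unchanged within distance $\delta/2$ of the query.

By induction, each replay in an audible round extends the previous one, and it is unchanged when run with the final function. Only audible nodes have packets delivered. A second induction, over the rounds, shows that the true execution delivers exactly the constructed packets. □

Call $A_j$ *long* if $\theta_j-\theta_{j-1}\ge1$. A long group always exists.

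**Lemma 4.** *Fix $\theta$. There is $y^\star$ with $\|y^\star\|^2\le2N$ at which all penalties vanish. If $(u,y)$ is within distance $\delta$ of every output, then some long group $A_j$ has $\phi_i(y)>\delta$ for all $i\in A_j$.*

*Proof.* Suppose that a link is kept in a round $r\notin\{1,T+1\}$. By the definitions of mute and critical, $r\in(\theta_l-\frac23,\theta_l+2)$ for some $l$. Links are therefore kept in at most $3m$ rounds, and they use at most $N$ distinct assigned vectors.

Let $y^\star$ be the sum of these vectors. Since $N\mu\le\delta$, we have $\langle\zeta,y^\star\rangle\le1+\delta$ for all $\zeta\in\Xi$, and $\langle\xi,y^\star\rangle\ge1-\delta$ for every summand $\xi$. Thus $\|y^\star\|^2\le2N$ and all kept links are negative at $y^\star$.

For the second claim, suppose that every long group has a *representative* $i$ with $\phi_i(y)\le\delta$. We first show the following.

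$(\ast)$ If the representative $i\in A_j$ is audible in round $r\le T$, then there is another representative whose first audible round after $r$ is critical.

Suppose that no $\theta_l$ lies in $[r-\frac13,r+\frac23]$. Then this interval lies inside some $(\theta_{j'-1},\theta_{j'})$. The group $A_{j'}$ is long and all its nodes are mute in round $r$, so $j'\ne j$. Its representative satisfies $(\ast)$.

Suppose instead that some $\theta_l$ lies in that interval. Then round $r+1$ is critical for all of $A$, as is any round that follows a mute round. So any other representative satisfies $(\ast)$. One exists because $i$ is audible, which implies $\theta_{j-1}>0$ or $\theta_j<T+1$. In either case the other intervals have total length more than $m$, so another group is long.

Now start from any representative in its first audible round. This round is critical, and by (5.1) its vector satisfies $\langle\xi,y\rangle\ge1-4\delta$.

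Given a link with vector $\xi$, kept by a representative in round $r\le T$, use $(\ast)$ to pass to another representative $p$ and its next audible round. Let $\xi'$ be the vector assigned to $p$ then. By Lemma 2, $\xi\notin U_p$ at the end of round $r$, and $U_p$ does not change while $p$ is mute. Hence (5.1) and $\phi_p(y)\le\delta$ give

$$\langle\xi',y\rangle\ge\min(1,\langle\xi,y\rangle)-4\delta.$$

The rounds strictly increase, so after at most $3m$ links we reach round $T+1$. The last vector satisfies $\langle\xi,y\rangle\ge1-12m\delta=2/5$. By Lemma 2, it is not touched by the output of any node in another group. Therefore $\langle\xi,y\rangle\le2\delta$, a contradiction. □

**Proof of Theorem 2.** Suppose that (a) and (b) fail for every $\theta\in\Theta$. In each execution, all outputs are then within $\beta=\varepsilon_mR=5\cdot10^{-4}m^{-2}$ of each other. Let $(u(\theta),y(\theta))$ be the output of node 1, and let $A_j$ be the long group given by Lemma 4.

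We claim that $u_j(\theta)<\delta/2$. Otherwise, remove $\delta/2$ from this coordinate, share it equally among the other coordinates, and replace $y(\theta)$ by $y^\star$. Every node of $A_j$ gains more than $\delta-\delta/2$, and every other node of $A$ gains at least $\delta/(2m)=1/(40m^2)$. Relative to any output, all nodes of $A$ gain at least

$$\frac1{40m^2}-3\beta\ge\frac1{50m^2}\ge\varepsilon_mLR.\tag{5.2}$$

This is alternative (b), so the claim holds.

Let $E_j$ be the closure of $\{\theta:u_j(\theta)<\delta/2\}$. A long group has a positive barycentric coordinate, so the KKM lemma gives a point $\theta^\star\in\bigcap_jE_j$.

This point has $m-1<n$ coordinates, and the sets $B_i$ of Lemma 2 are disjoint. So some $B_p$ contains none of its coordinates, and the output $(u',y')$ of $p$ is constant near $\theta^\star$. For each $j$, there are points arbitrarily near $\theta^\star$ with $u_j(\theta)<\delta/2$. Hence $u_j'<\delta/2+\beta<\delta$ for every $j$. This contradicts $\sum_ju_j'=1$. □

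### 5.2 Algorithm 1

**Lemma 5.** *Let $n>2k$. In Algorithm 1, every node decides. All decisions with index $a$ have the same set $S_a$. This set is finished and has $n-a$ elements, and $0\le a\le k$.*

*Proof. Uniqueness.* Within an epoch, the set of notes held by a node only grows, and it has at least $n-k$ elements after the first round. No set is certified in the first round, so all indices lie in $\{0,\dots,k\}$.

Any two sets of $n-k$ senders intersect, so any two sets certified in one epoch are nested. An epoch therefore has at most one certified set of each size, and at most one lock of each index. By induction, the set in a lock of index $a$ is finished and has $n-a$ elements.

Suppose that $(a,S)$ is decided in epoch $e$. More than $k$ nodes hold the lock $(e,a,S)$, so every later certified set contains one of them. Every later lock of index $a$ thus copies a lock from an epoch no earlier than $e$. By induction, its set is $S$.

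*Termination.* After the first round of an epoch, the sets of held notes grow at most $nk$ times in total. So in one of the rounds $2,\dots,nk+2$, none of them changes.

Let $V$ be a smallest set held in that round. A holder of $V$ receives only subsets of $V$, and hence only $V$ itself. So there are at least $n-k>k$ holders, and all of them certify $V$. One round later, every node has this certificate and the notes of $V$.

Let $t_V\le J$ be the largest $t$ such that, at the start of the epoch, all nodes know all subgradients for the first $t$ steps of every thread supported in $V$. If $t_V<J$, the notes of $V$ supply the subgradients for step $t_V+1$, so $t_V$ increases. This can happen at most $2^nJ$ times over all $V$. If $t_V=J$, all nodes take the same lock, and all have decided by the end of the epoch. □

We also need a fact about averaging. Uniform distributions on two subsets of $[n]$ of size at least $n-k$ have total variation distance at most $k/(n-k)$. Hence, in any norm,

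$$\text{one averaging round multiplies the diameter of the nodes' vectors by at most }\tfrac k{n-k}.\tag{5.3}$$

**Proof of Theorem 1.** Suppose first that $s\ge k(k+1)/2$, and run Algorithm 1.

*The output is defined.* The decided sets together omit at most $0+1+\dots+k\le s<n$ nodes. All other nodes have $v_i=1$ in (3.1), so $\alpha=v/\|v\|_1$ belongs to $\mathcal W_s$.

Some index has $\lambda_a\ge1/(k+1)$, and $v$ vanishes outside the corresponding set $S_a$. Since packets carry everything their senders know, a node with $\lambda_a>0$ knows $S_a$ and the results of all threads supported in it.

*Optimality.* The function $F_\alpha$ is $2L$-Lipschitz on $\mathcal X$. The standard subgradient bound gives the thread an error of at most $2LR/\sqrt J\le\varepsilon^3LR/32$ on $F_\alpha$. Hence

$$\operatorname{gap}_s(\hat x_i)\le\varepsilon^3LR/32+\sigma R^2/2\le\varepsilon LR .$$

*Agreement.* By strong convexity, each output is within $\varepsilon R/4$ of the minimizer $x_\alpha$ of its $F_\alpha$. By (5.3) and $k/(n-k)\le1-1/n$, the final vectors $\lambda$ differ by at most $1/(G(k+1)^2)$ in each coordinate. The vectors $v$ then differ by at most $1/G$ in each coordinate. Since $\|v\|_1\ge1$, the weights of any two nodes satisfy $\|\alpha-\alpha'\|_1\le2n/G$. Strong convexity also gives

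$$\|x_\alpha-x_{\alpha'}\|\le L\|\alpha-\alpha'\|_1/\sigma\le\varepsilon R/2.$$

This proves (2.1).

Conversely, let $s<k(k+1)/2$. Fill groups of sizes $k,k-1,\dots$, the last possibly only in part, until $|A|=\min(n,k(k+1)/2)>s$. This uses between $2$ and $k$ groups. Every $\alpha\in\mathcal W_s$ gives $A$ weight at least $1/n$. For any $T$ and $Q$, Theorem 2 in a large enough dimension therefore violates (2.1) whenever $\varepsilon<\varepsilon_k/n$. □

### 5.3 RWDDA

**Proof of Theorem 3.** We adapt the analysis in [9, 18]. Let $P(t)$ be the averaging matrix of round $t$. Let $\pi(T+1)$ be uniform, and define $\pi(t)^\top=\pi(t+1)^\top P(t)$. Each $\pi(t)$ is a probability vector with entries at most $1/(n-k)$.

The vector $\bar z(t)=n\sum_i\pi_i(t)z_i(t)$ satisfies

$$\bar z(t+1)=\bar z(t)+h(t),\qquad h(t)=\sum_ic_i(t)g_i(t),\qquad c_i(t)=\frac{n\pi_i(t+1)}{|H_i(t)|}.$$

Here $\|h(t)\|\le\frac32L$ and $\sum_i|c_i(t)-\frac1n|\le\frac{3k}{n-k}\le5\rho$.

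By (5.3), each round halves the diameter of the vectors $nz_i$ and then adds at most $3L$. The diameter thus stays at most $6L$. Consequently the points $x_i(t)$ and $\bar x(t)=\mathcal P_{\mathcal X}[x_0-\gamma\bar z(t)]$ are all within $6\gamma L$ of each other. This proves the first claim.

Let $\bar f=\frac1n\sum_if_i$ have minimizer $x^\star$. Convexity and the Lipschitz bound give

$$\bar f(x_i(t))-\bar f(x^\star)\le\langle h(t),\bar x(t)-x^\star\rangle+5\rho LR+18\gamma L^2 .$$

The dual averaging inequality [20] states that

$$\sum_{t=1}^T\langle h(t),\bar x(t)-x^\star\rangle\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_{t=1}^T\|h(t)\|^2.$$

Averaging over $t$ and substituting $\gamma$ proves the second claim. □

## 6 Extension

**Smooth and strongly convex losses.** Theorem 2 also holds when the functions on $A$ are smooth and strongly convex with condition number $O(m^7)$. Throughout the construction, answer queries on $A$ with the Moreau envelope of the current function, with parameter $\tau=10^{-3}m^{-2}$, plus $\frac12\cdot10^{-3}m^{-5}\|x\|^2$. The proximal point lies within $3\tau<\delta/2$ of the query, so Lemma 3 remains valid. Differences of function values change by at most $0.008/m^2$, and the Lipschitz constant stays below $4$. The margin in (5.2) absorbs both changes.

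**The exponential bound is tight for fixed $\rho$ and $\varepsilon$.** Let $n>2k$. Each node can evaluate its function on an $(\varepsilon^3R/64)$-net of $\mathcal X$ with $O(\varepsilon^{-3})^d$ queries. The nodes average these tables until, by (5.3), the underlying weight vectors are within $\varepsilon^2/2$ in $\ell_1$. Each node then minimizes its $F_\alpha$ over the net. The estimates of Section 5.2 give agreement within $\varepsilon R$ and error at most $\varepsilon LR$, for weights bounded by $1/(n-k)$.

**Determinism is essential.** Suppose that the nodes can reach exact consensus, through a reliable server, timing assumptions or coin flips. Then they can agree on a single finished set $S_a$ and neglect only $k$ nodes. Theorem 1 shows that giving up all of these mechanisms raises the number from $k$ to exactly $k(k+1)/2$.
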